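# Sharp oracle equivalence for CUSUM processes with symmetrically fitted scores in partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** Change-point inference in partially linear models relies on the plug-in cumulative sum (CUSUM) process being uniformly close to its oracle version. Chen et al. obtained this for identically distributed data and a cross-fitted nuisance estimator with error $r_n=o(n^{-1/4})$. We remove the rate restriction and the cross-fitting, and we allow any number of changes. For independent data with bounded covariates and a bounded error density, and for any learner that ignores the time order, the two processes differ in the $(s_0,2)$-norm by $O_p\{(\sqrt\kappa+\sqrt{s_0}H_n)r_n^a\}$. Here $\kappa=s_0\log(ed/s_0)$, and $H_n$ is a Hellinger measure of change that vanishes under the null. The exponent $a$ is $1$ for least squares, $1/2$ for cross-fitted quantile scores, and $1/3$ for quantile scores in general. Matching lower bounds show that, under the null and when $s_0\log^2(ed/s_0)=o(n)$, equivalence holds over this class if and only if $\kappa r_n^{2a}\to0$. The score function may also be learned. For small changes and coefficients of controlled $\ell_1$-norm, one estimator matches the likelihood-score oracle to first order, for every fixed measurable nuisance function and every fixed error density with finite Fisher information.

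**Keywords** partially linear models, structural break, oracle equivalence, cumulative sum, maximal inequality

**MSC(2020)** 62G10, 62G20, 62G35, 60E15

## 1 Introduction

A partially linear model (PLM) separates the coefficients of interest from a flexible nuisance term. For time-ordered observations it reads

$$Y_i=X_i^\top\beta_i+\eta(V_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $X_i\in\mathbb R^d$ and $V_i=(Z_i,U_i)\in\mathbb R^{q+1}$. The varying-coefficient form $\eta(V)=Z^\top\alpha(U)+\gamma(U)$ is the leading example. The structural break problem is to test

$$\mathrm H_0:\ \beta_1=\cdots=\beta_n\quad\text{versus}\quad \mathrm H_1:\ \beta_i\ne\beta_j\text{ for some }i,j.\tag{1.2}$$

CUSUM tests for (1.2) accumulate scores computed from estimated residuals. One therefore needs to know when the estimation error can be ignored.

Su and White [17] developed such tests for PLMs. For kernel residuals in nonparametric regression, the estimation effect is known to cancel from sequential processes [15]. Liu et al. [14] introduced a tail-adaptive score for sparse high-dimensional linear models, and Chen et al. [4] carried it over to (1.1).

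The main result of [4], their Theorem 3.3, is a uniform oracle equivalence at the rate $r_n^{1/2}\vee\sqrt n\,r_n^2$, where $r_n$ is the nuisance error. It concerns identically distributed data and treats the linear coefficients and quantile intercepts as known. It also requires cross-fitting and $r_n=o(n^{-1/4})$, as in debiased machine learning [5]. Its rate does not display the dimension.

Several recent methods weaken the demands on the fit. Cui et al. [8] use scores that are symmetric in the sample and hence exchangeable under the null. This gives exact tests, although their consistency theory under alternatives assumes a class of finite VC dimension and a fit converging at the rate $\sqrt{\log n/n}$. Covariance scanning [6, 7] avoids fitting altogether and permits heavy-tailed designs, but its thresholds scale with the size of the response, not that of the error. Qian et al. [16] advocate cross-fitting when flexible models are fitted segment by segment. In randomized experiments, consistency of a cross-fitted adjustment is known to suffice for efficiency [20].

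To our knowledge, no earlier result gives oracle equivalence for an arbitrary full-sample learner under alternatives, or identifies its limits in high dimensions. Our contributions are as follows.

(1) **Oracle equivalence without the $n^{-1/4}$ rate or cross-fitting.** We prove a maximal inequality for symmetric functions of independent, non-identically distributed observations. It has no moment, entropy or stability condition. It yields an oracle equivalence that covers alternatives and estimated linear coefficients, with explicit dependence on $d$. Under the null with fixed $d$, consistency of the fit is enough.

(2) **Necessary and sufficient conditions.** Under the null, our rates are attained up to constants. The least squares and cross-fitted rates cannot be improved by any procedure, plug-in or not. For quantile scores, giving up cross-fitting changes the worst-case exponent from $1/2$ to exactly $1/3$.

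(3) **Equivalence with the efficient oracle.** For small changes and $\ell_1$-controlled coefficients, a learned score matches, to first order, the oracle that also knows the error density. We need neither smoothness of $\eta$ nor moments of $\varepsilon$, only finite Fisher information.

The maximal inequality combines two existing devices. One is to write a U-statistic as an average over matchings, in the manner of Hoeffding [10]. The other is the likelihood-weighted pairwise swap used by Berrett et al. [2]. We choose matchings made of nested pairs, which turns the supremum over time into a martingale maximum.

Section 2 defines the procedures, Section 3 states the results, and Section 4 concludes. The appendices contain the proofs, which use no result of [4].

**Notations:** For $1\le s_0\le d$, $\|x\|_{(s_0,2)}$ is the Euclidean norm of the $s_0$ largest entries of $x\in\mathbb R^d$ in absolute value. Thus $s_0=d$ gives $\|x\|_2$. Put $\kappa=s_0\log(ed/s_0)$ and $\|G\|_*=\sup_{0\le t\le1}\|G(t)\|_{(s_0,2)}$. For vectors $g_1,\dots,g_n\in\mathbb R^d$, define

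$$\mathbb C[g](t)=\frac1{\sqrt n}\sum_{i=1}^n\Big(\mathbb I\{i\le\lfloor nt\rfloor\}-\frac{\lfloor nt\rfloor}n\Big)g_i,\qquad \rho(g)=\max_{l\le d}\Big(\frac1n\sum_{i=1}^ng_{il}^2\Big)^{1/2}.$$

The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The letters $c$ and $C$ denote positive constants that may change between lines.

## 2 Methodology

### 2.1 Change-point model

Let $W_i=(X_i,V_i,Y_i)$ be independent, with laws $P_i$. Throughout, $\mathrm H_0$ includes the requirement that the $P_i$ coincide. We measure the total amount of change by

$$H_n^2=\frac1n\sum_{i<j}H^2(P_i,P_j).$$

This allows multiple breaks, gradual drift and changes in the covariate law.

Suppose that the triples $(X_i,V_i,\varepsilon_i)$ are i.i.d., with $\varepsilon_i$ independent of $(X_i,V_i)$. Write $\Sigma=\mathbb EX_1X_1^\top$, $\|x\|_\Sigma^2=x^\top\Sigma x$ and

$$\bar\beta=\frac1n\sum_i\beta_i,\qquad\Delta_n^2=\sum_i\|\beta_i-\bar\beta\|_\Sigma^2 .$$

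A single jump $\delta$ after time $nt_0$ gives $\Delta_n^2=nt_0(1-t_0)\|\delta\|_\Sigma^2$.

If the error density $f$ is absolutely continuous, let $\psi_f=-f'/f$ and $I_f=\mathbb E\psi_f(\varepsilon_1)^2$. When $I_f<\infty$, the derivative of $\sqrt f$ has squared $L_2$-norm $I_f/4$. Hence

$$H^2\{f(\cdot-x),f\}\le I_fx^2/4,\qquad\text{and so}\qquad H_n^2\le I_f\Delta_n^2/4.\tag{2.1}$$

### 2.2 Test statistic

To allow randomized learners, attach to the data independent i.i.d. marks $\omega_i$, and put $O_i=(W_i,\omega_i)$. The marks do not alter $H_n$.

**Definition 2.1.** An array $g_1,\dots,g_n$ is *symmetric* if $g_i=g(O_i;O_1,\dots,O_n)$, where $g$ is measurable and invariant under permutations of its last $n$ arguments.

This is the symmetry of [8], with marks added. The map $g$ may depend on $n$ and on unknown deterministic parameters.

Fix levels $\tau_1,\dots,\tau_L$ and deterministic reference values $\beta$ and $b=(b_1,\dots,b_L)$. Under $\mathrm H_0$ one takes the true coefficient and the error quantiles. Up to sign, the composite score of [4, 14] is

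$$\psi_\lambda(u;b)=\lambda u+\frac{1-\lambda}L\sum_{\ell=1}^L\big(\tau_\ell-\mathbb I\{u\le b_\ell\}\big),\qquad0\le\lambda\le1.$$

A *fit* supplies, for each $i$, a regression function $\hat m_i$ and intercepts $\hat b_i\in\mathbb R^L$. Put

$$e_i=Y_i-\eta(V_i)-X_i^\top\beta,\qquad\hat e_i=Y_i-\hat m_i(X_i,V_i).$$

The oracle and plug-in processes are

$$G_\lambda=\mathbb C[X_i\psi_\lambda(e_i;b)],\qquad\widetilde G_\lambda=\mathbb C[X_i\psi_\lambda(\hat e_i;\hat b_i)].$$

We omit the scalar standardization used in [4]. The errors of the fit are

$$\vartheta_{i0}=e_i-\hat e_i,\qquad\vartheta_{i\ell}=\vartheta_{i0}+\hat b_{i\ell}-b_\ell,\qquad\hat r_n^2=\max_{0\le\ell\le L}\frac1n\sum_i\vartheta_{i\ell}^2 .$$

The fit is *symmetric* if $(\hat e_i,\hat b_i)$ is a symmetric array. It is *cross-fitted* if two further conditions hold: the marks split the sample into a fixed number of folds, and $(\hat m_i,\hat b_i)$ uses only the marks and the data outside the fold of $i$.

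Any full-sample learner that ignores the time index is symmetric. Random folds preserve symmetry, since they can be formed from the ranks of the marks. In particular, Algorithm 1 of [4] is symmetric, even though its offset and bandwidth use all the data.

The score function can be learned as well. We use score matching [11], which was applied to regression in [9]; adaptation to an unknown error density is classical [3]. Fix two sequences.

- The functions $\psi^{(k)}\in C_c^\infty(\mathbb R)$ are uniformly dense in $C_c(\mathbb R)$. Each $\psi^{(k)}$ and its first two derivatives are bounded by $k$. This can be arranged by inserting zero functions into any dense sequence.
- The functions $h^{(k)}$ enumerate the finite rational combinations of indicators of dyadic cubes in $\mathbb R^{q+1}$.

Given $A_n\ge1$, let $J_n=\lceil\{n/(A_n^2\log 2d)\}^{1/8}\rceil$. For $\theta=(k,k',v)$, write $u_i(\theta)=Y_i-h^{(k')}(V_i)-X_i^\top v$. Let $\hat\theta=(\hat k,\hat k',\hat v)$ be the lexicographically first minimizer of

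$$Q_n(\theta)=\frac1n\sum_i\big[\psi^{(k)}\{u_i(\theta)\}^2-2(\psi^{(k)})'\{u_i(\theta)\}\big]\quad\text{over }k,k'\le J_n,\ \|v\|_1\le A_n.\tag{2.2}$$

Put $\hat\psi_i=\psi^{(\hat k)}\{u_i(\hat\theta)\}$ and $\widehat G=\mathbb C[X_i\hat\psi_i]$. The array $\hat\psi_i$ is symmetric.

### 2.3 Permutation procedure for test statistics

For a fixed $q_0\in(0,1/2)$, let

$$\Gamma=\sup_{q_0\le t\le1-q_0}\frac{\|\widehat G(t)\|_{(s_0,2)}}{\sqrt{t(1-t)}}.$$

Following [1, 8], we calibrate by permutation. Compute $\Gamma^1,\dots,\Gamma^B$ from independent uniform permutations of the vectors $X_i\hat\psi_i$, without refitting. Reject at level $\alpha$ when

$$\widehat P=\frac{1+\sum_{j=1}^B\mathbb I\{\Gamma^j\ge\Gamma\}}{B+1}\le\alpha.$$

## 3 Theoretical properties

Models and dimensions may vary with $n$, except where stated otherwise.

**Assumption A** (Sampling and design). The $W_i$ are independent, $\varepsilon_i$ is independent of $(X_i,V_i)$, and $\|X_i\|_\infty\le M$ for a constant $M\ge1$.

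**Assumption B** (Error density). Each $\varepsilon_i$ has a density bounded by a constant $C_f$.

**Assumption C** (Accuracy of the fit). The fit is symmetric, and $\hat r_n=O_p(r_n)$ for a deterministic sequence $r_n\in(0,1]$.

**Assumption D** (Learned score).

(D.1) The triples $(X_i,V_i,\varepsilon_i)$ are i.i.d. and $I_f<\infty$. The density $f$, the Borel function $\eta$ and the law of $V_1$ do not depend on $n$.

(D.2) $\Delta_n^2=o(n)$, and $\|\bar\beta\|_1\le A_n$ for a known $A_n\ge1$ with $A_n^2\log(2d)=o(n)$.

Assumptions A–C involve no error moments, no derivative of the density, no eigenvalue condition and no sparsity. The mean-square condition of [4] implies $\hat r_n=O_p(r_n)$ by Markov's inequality. Assumption D is used only for the learned score. For an $s$-sparse $\bar\beta$ of bounded Euclidean norm, its $\ell_1$ condition amounts to $s\log(2d)=o(n)$.

The first result requires only independence and symmetry.

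**Theorem 3.1.** *Let $O_1,\dots,O_n$ be independent, and let $g_1,\dots,g_n\in\mathbb R^d$ be a symmetric array. With the convention $0/0=0$,*

$$\bigg\{\mathbb E\,\frac{\|\mathbb C[g]\|_*^2}{\rho(g)^2}\bigg\}^{1/2}\le6\sqrt\kappa+3\sqrt{s_0}\,H_n.\tag{3.1}$$

Applying it to the difference between fitted and oracle scores gives the main theorem.

**Theorem 3.2.** *Under Assumptions A–C, uniformly in $\lambda\in[0,1]$,*

$$\|\widetilde G_\lambda-G_\lambda\|_*=\big(\sqrt\kappa+\sqrt{s_0}\,H_n\big)\,O_p\big\{\lambda r_n+(1-\lambda)r_n^{1/3}\big\}.\tag{3.2}$$

*If the fit is cross-fitted, $r_n^{1/3}$ can be replaced by $r_n^{1/2}$. Assumption B is not needed for $\lambda=1$.*

**Remark 3.3.** Take $\mathrm H_0$, a fixed $d=s_0$ and a cross-fitted estimator, as in [4]. The rate $r_n^{1/2}\vee\sqrt n\,r_n^2$ becomes $\lambda r_n+(1-\lambda)r_n^{1/2}$, so $r_n\to0$ suffices. It also suffices without cross-fitting, and under alternatives with $H_n=O(1)$. The maximal CUSUM statistics differ by at most $\|\widetilde G_\lambda-G_\lambda\|_*$, so they inherit these bounds.

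For lower bounds we use the following *benchmark model*. The coefficients are $\beta_i=\beta=0$, and $\eta(V)=\gamma(U)$. The variables $X_i\sim\mathrm{Unif}\{-1,1\}^d$, $U_i\sim\mathrm{Unif}(0,1)$ and $\varepsilon_i\sim N(0,1)$ are independent. Finally, $L=1$, $\tau_1=1/2$ and $b_1=0$.

**Theorem 3.4.** *There are absolute constants $c,C>0$ such that the following hold in the benchmark model, for all $n\ge2$, $r\in(0,1]$ and $\lambda\in[0,1]$.*

(i) *If $nr\ge C\log(ed/s_0)$, there is a finite set $\mathcal F_r$ of smooth functions bounded by $r$ such that every statistic $T$ satisfies*

$$\max_{\gamma\in\mathcal F_r}\mathbb P_\gamma\Big(\|T-G_\lambda(1/2)\|_{(s_0,2)}\ge c\sqrt\kappa\,\{\lambda r+(1-\lambda)r^{1/2}\}\Big)\ge c.$$

*For $\nu>0$ and $r=n^{-\nu/(2\nu+1)}$, the set $\mathcal F_r$ lies in a Hölder ball of order $\nu$ whose radius does not depend on $n$.*

(ii) *If $nr^{2/3}\ge C\log(ed/s_0)$ and $\gamma=0$, there is a symmetric fit with $\mathbb E\hat r_n^2\le r^2$ and*

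$$\mathbb P\big(\|\widetilde G_\lambda-G_\lambda\|_*\ge c(1-\lambda)\sqrt\kappa\,r^{1/3}\big)\ge c.$$

**Corollary 3.5.** *Fix $\lambda$ and suppose that $s_0\log^2(ed/s_0)=o(n)$. Then $\|\widetilde G_\lambda-G_\lambda\|_*=o_p(1)$ for all null models and fits satisfying Assumptions A–C if and only if*

$$\kappa r_n^2\to0\quad(\lambda=1),\qquad\qquad\kappa r_n^{2/3}\to0\quad(\lambda<1).$$

*If only cross-fitted estimators are allowed, the condition for $\lambda<1$ becomes $\kappa r_n\to0$.*

*Proof.* Sufficiency is Theorem 3.2 with $H_n=0$. Suppose that the relevant condition fails, so that its left side stays above a positive constant along a subsequence. Since $n/\kappa\gg\log(ed/s_0)$, the sample-size condition in the corresponding part of Theorem 3.4 eventually holds with $r=r_n$.

For $\lambda=1$, or for cross-fitted estimators, apply part (i) to the zero fit. This fit is cross-fitted and has $\hat r_n\le r_n$ on $\mathcal F_{r_n}$. In the remaining case, apply part (ii). □

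**Remark 3.6.** Neither the dimension factor, nor the term $H_n$, nor symmetry can be dropped.

(a) Take $s_0=d=\lceil\sqrt n\rceil$, $\lambda=0$ and $r=n^{-2/5}$, so that $\sqrt n\,r^2\to0$. By Theorem 3.4(i), every procedure has worst-case Euclidean error at least of order $n^{1/20}$. Thus [4, Theorem 3.3] cannot hold for unrestricted growth of $d$.

(b) In the benchmark model take $n$ even, $d=1$ and $\gamma=0$, but let $\beta_i$ switch from $-x$ to $x$ at $n/2$, where $0<x\le1$. Keep the reference value $\beta=0$. The symmetric fit $\hat e_i=(1-r)Y_i$ has $\hat r_n=O_p(r)$ and $\widetilde G_1-G_1=-rG_1$. Here $G_1(1/2)\sim N(-x\sqrt n/2,1/4)$ and $H_n\le x\sqrt n/2$. The error is therefore at least $r\{H_n-O_p(1)\}$.

(c) Let $X_i\equiv1$, and let $\vartheta_{i0}$ equal $r$ on the first half of the sample and $-r$ on the second. For $\lambda=1$ the error is of order $\sqrt n\,r$.

We now turn to a stronger oracle. By the Cauchy–Schwarz inequality, the signal-to-noise ratio of $\psi_\lambda$ in [4, 14] is at most $\sqrt{I_f}$, the value attained by $\psi_f$. Define

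$$G^\star=\mathbb C[X_i\psi_f(\varepsilon_i)]+I_f\,\Sigma\,\mathbb C[\beta_i].$$

Under $\mathrm H_0$, this is the likelihood-score CUSUM with $\eta$, $\beta$ and $f$ all known. The second term is the linear drift of that process under small changes.

**Theorem 3.7.** *Under Assumptions A and D, the estimator (2.2) satisfies*

$$\mathcal L_n:=\frac1n\sum_i\{\hat\psi_i-\psi_f(\varepsilon_i)\}^2=o_p(1),$$

*and*

$$\|\widehat G-G^\star\|_*=o_p\big(\sqrt\kappa+\sqrt{s_0}\,\Delta_n\big).\tag{3.3}$$

*Moreover, (3.3) holds for every symmetric array $\hat\psi_i$ with $\mathcal L_n=o_p(1)$.*

For fixed $d$ and bounded $\Delta_n$, the right side of (3.3) is $o_p(1)$. This covers discontinuous $\eta$ and Cauchy errors. In high dimensions (3.3) is a relative bound, but it is accurate enough to determine the constant in the detection threshold.

**Proposition 3.8.** *Let $s_0$ and $\epsilon_0\in(0,2)$ be fixed, and let $B\ge2/\alpha$.*

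(i) *Under $\mathrm H_0$, $\mathbb P(\widehat P\le\alpha)\le\alpha$ for every $n$ and every error law.*

(ii) *Suppose that Assumptions A and D hold, $d\to\infty$, $\max_l\Sigma_{ll}\le1$ and $\lambda_{\min}(\Sigma)\ge c$. Let there be one jump $\delta$, with at most $s_0$ nonzero entries, after time $nt_0$, where $t_0\in[q_0,1-q_0]$. If*

$$nt_0(1-t_0)\,I_f\,\|\Sigma\delta\|_{(s_0,2)}^2\ge(2+\epsilon_0)s_0\log d,\tag{3.4}$$

*then $\mathbb P(\widehat P\le\alpha)\to1$.*

(iii) *Let $X_i\sim\mathrm{Unif}\{-1,1\}^d$ be independent of $V_i$, and let $\eta=0$, $t_0=\lfloor n/2\rfloor/n$ and $d\to\infty$. Consider any test that has level $\alpha$ for all error densities with Fisher information at most $I_f$. Under $f$, its power is at most $\alpha+o(1)$ against some $s_0$-sparse jump for which the left side of (3.4) equals $(2-\epsilon_0)s_0\log d$.*

The constant $2$ is familiar from sparse detection in Gaussian regression [12]. Part (ii) shows that unknown $\eta$, $\bar\beta$ and $f$ do not increase it.

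## 4 Conclusion

For independent data, oracle equivalence of a CUSUM process follows from symmetry of the learner in time. The accuracy required of the learner under the null is set by the complexity $\kappa$ of the norm, and Corollary 3.5 gives the exact requirement.

Some questions remain open. We do not treat serial dependence or change-point localization. For a deterministic index $U_i=i/n$, the quantity $H_n$ is of order $\sqrt n$, so our bounds are weak. The need for $H_n$ is shown only in dimension one. Finally, (2.2) is a nonconvex construction meant to establish attainability, and we have not studied it numerically.

## Appendix A Proof of Theorem 3.1

**Lemma A.1.** *Let $\sigma_1,\dots,\sigma_N$ be independent $\{-1,1\}$-valued variables with means $\mu_e$. Let $z_1,\dots,z_N\in\mathbb R^d$ be deterministic, with $\sum_ez_{el}^2\le R^2$ for every $l$. Then*

$$\mathbb E\max_{p\le N}\Big\|\sum_{e\le p}(\sigma_e-\mu_e)z_e\Big\|_{(s_0,2)}^2\le4R^2\kappa.$$

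*Proof.* Put $S_l=\max_p|\sum_{e\le p}(\sigma_e-\mu_e)z_{el}|$. The maximal form of Hoeffding's inequality [10] gives $\mathbb P(S_l^2\ge x)\le2e^{-x/(2R^2)}$. For every $x\ge0$, the squared norm is at most $s_0x+\sum_l(S_l^2-x)_+$, whose expectation is at most $s_0x+4dR^2e^{-x/(2R^2)}$. Taking $x=2R^2\log(2d/s_0)$ gives the bound $2R^2s_0\log(2ed/s_0)\le4R^2\kappa$. □

*Proof of Theorem 3.1.* In this proof $P_i$ denotes the law of $O_i$.

**Step 1: Decomposition into nested matchings.** For $e=(i,j)$ with $i<j$, set $z_e=(g_i-g_j)/\{\sqrt n\,\rho(g)\}$. With $k=\lfloor nt\rfloor$,

$$\frac{\mathbb C[g](t)}{\rho(g)}=\frac1n\sum_{i\le k<j}z_{(i,j)}.$$

For $3\le m\le2n-1$, let $E_m=\{(i,j):1\le i<j\le n,\ i+j=m\}$. The pairs in $E_m$ are disjoint, so

$$\sum_{e\in E_m}z_{el}^2\le2\quad\text{for every }l.\tag{A.1}$$

Within $E_m$, the condition $i\le k<j$ reads $i\le\min(k,m-k-1)$. It therefore selects an initial segment when the pairs are ordered by $i$. Consequently,

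$$\frac{\|\mathbb C[g]\|_*}{\rho(g)}\le\frac1n\sum_mT_m,\qquad T_m=\max_p\Big\|\sum_{(i,j)\in E_m,\ i\le p}z_{(i,j)}\Big\|_{(s_0,2)}.\tag{A.2}$$

**Step 2: Swaps that preserve the law.** Fix $m$, and let $p_i$ be the density of $P_i$ with respect to $\sum_jP_j$. For $e=(i,j)\in E_m$, write

$$F_e(x,y)=p_i(x)p_j(y),\qquad F_e^\dagger(x,y)=F_e(y,x).$$

Given the sample, exchange $O_i$ and $O_j$ with probability $F_e^\dagger/(F_e+F_e^\dagger)$, evaluated at $(O_i,O_j)$. Do this independently over $e\in E_m$. The new pair has density

$$F_e\,\frac{F_e}{F_e+F_e^\dagger}+F_e^\dagger\,\frac{F_e}{F_e+F_e^\dagger}=F_e.$$

Since the pairs are disjoint, the new sample has the same law as the original one.

Let $\sigma_e=-1$ if the pair is exchanged, and $\sigma_e=1$ otherwise. By symmetry of the array, the exchanges permute the $g_i$ in the same way and leave $\rho(g)$ unchanged. Hence $T_m$ has the law of

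$$\max_p\Big\|\sum_{e\in E_m,\ i\le p}\sigma_ez_e\Big\|_{(s_0,2)}.\tag{A.3}$$

Given the original sample, the $z_e$ are fixed and the $\sigma_e$ are independent, with means $\mu_e=(F_e-F_e^\dagger)/(F_e+F_e^\dagger)$. Interchanging the two variables of integration gives

$$\mathbb E\mu_e^2=\frac12\int\frac{(F_e-F_e^\dagger)^2}{F_e+F_e^\dagger}\le H^2(P_i\otimes P_j,P_j\otimes P_i)\le2H^2(P_i,P_j).\tag{A.4}$$

**Step 3: Summation.** In (A.3), write $\sigma_e=(\sigma_e-\mu_e)+\mu_e$. By (A.1) and Lemma A.1, the centered part has $L_2$-norm at most $\sqrt{8\kappa}$. By (A.1) and the Cauchy–Schwarz inequality in each coordinate, the other part is at most $(2s_0\sum_{e\in E_m}\mu_e^2)^{1/2}$. Thus (A.4) yields

$$(\mathbb ET_m^2)^{1/2}\le\sqrt{8\kappa}+2\sqrt{s_0}\Big\{\sum_{(i,j)\in E_m}H^2(P_i,P_j)\Big\}^{1/2}.$$

There are fewer than $2n$ sets $E_m$, and they partition all the pairs. Apply Minkowski's inequality to (A.2), and then the Cauchy–Schwarz inequality over $m$. The resulting bound is $4\sqrt{2\kappa}+2\sqrt{2s_0}\,H_n$, which implies (3.1). □

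## Appendix B Proof of Theorem 3.2

*Proof.* Both processes are affine in $\lambda$, so it suffices to treat $\lambda=0$ and $\lambda=1$. Let $D_i=\psi_\lambda(\hat e_i;\hat b_i)-\psi_\lambda(e_i;b)$. Since $e_i$ is a fixed function of $W_i$, the array $X_iD_i$ is symmetric. Theorem 3.1 gives

$$\|\widetilde G_\lambda-G_\lambda\|_*=O_p\big(\sqrt\kappa+\sqrt{s_0}H_n\big)\cdot M\Big(\frac1n\sum_iD_i^2\Big)^{1/2}.\tag{B.1}$$

For $\lambda=1$ we have $D_i=-\vartheta_{i0}$, and the claim follows.

For $\lambda=0$, note that $\mathbb I\{\hat e_i\le\hat b_{i\ell}\}=\mathbb I\{e_i\le b_\ell+\vartheta_{i\ell}\}$. By Jensen's inequality,

$$D_i^2\le\frac1L\sum_{\ell=1}^L\mathbb I\{|e_i-b_\ell|\le|\vartheta_{i\ell}|\}.\tag{B.2}$$

For any $x>0$, the indicator in (B.2) is at most $\mathbb I\{|e_i-b_\ell|\le x\}+\vartheta_{i\ell}^2/x^2$. Given $(X_i,V_i)$, the variable $e_i$ is a translate of $\varepsilon_i$, so the first term has mean at most $2C_fx$. Taking $x=r_n^{2/3}$ gives $n^{-1}\sum_iD_i^2=O_p(r_n^{2/3})$. With (B.1), this proves (3.2).

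Now let the fit be cross-fitted, and fix a fold. Condition on the marks, the data outside the fold and the covariates inside it. Within the fold, the $\vartheta_{i\ell}$ are then fixed and the $\varepsilon_i$ keep their laws. By (B.2), the conditional mean of the sum of $D_i^2$ over the fold is at most

$$\frac{2C_f}L\sum_{\ell=1}^L\sum_{i\text{ in the fold}}|\vartheta_{i\ell}|\le2C_fn\hat r_n.$$

Apply Markov's inequality conditionally and add over the finitely many folds. This gives $n^{-1}\sum_iD_i^2=O_p(r_n)$, and (B.1) completes the proof. □

## Appendix C Proof of Theorem 3.4

Write $y=\log(ed/s_0)\ge1$. We use the Paley–Zygmund inequality: if $S\ge0$ and $0<x<1$, then $\mathbb P(S\ge x\,\mathbb ES)\ge(1-x)^2(\mathbb ES)^2/\mathbb ES^2$.

**Lemma C.1.** *Let the $X_i$ be i.i.d. uniform on $\{-1,1\}^d$, and let the $D_i$ be deterministic. If $|D_i|\ge a$ for at least $N\ge y$ indices, then*

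$$\mathbb P\big\{\|\mathbb C[X_iD_i](1/2)\|_{(s_0,2)}\ge ca\sqrt{N\kappa/n}\big\}\ge c$$

*for an absolute constant $c>0$.*

*Proof.* At $t=1/2$, every CUSUM weight has absolute value at least $1/3$. The coordinates are therefore i.i.d. Rademacher sums, each having at least $N$ coefficients of size at least $a'=a/(3\sqrt n)$.

From these indices form $h=\lceil y/3\rceil\le N$ disjoint groups of size $\lfloor N/h\rfloor\ge N/(2h)$. A Rademacher sum $S$ is symmetric and satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. By the Paley–Zygmund inequality, each group sum is at least $(a'/2)\sqrt{N/(2h)}$ with probability at least $3/32\ge e^{-3}$. The remaining terms have a nonnegative sum with probability at least $1/2$.

Hence each coordinate is at least $a'\sqrt{Ny/24}$ with probability at least $e^{-3h}/2\ge c_0s_0/d$, where $c_0=e^{-4}/2$. The number of such coordinates dominates a binomial variable with mean $c_0s_0$. By the Paley–Zygmund inequality again, it is at least $c_0s_0/2$ with probability at least $c_0/8$. On that event the squared norm is at least $c_0a'^2N\kappa/48$. □

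*Proof of Theorem 3.4(i).* We use the standard hypercube of bump functions [18]. Let $0\le\phi\le1$ be smooth, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. With $J=\lceil nr^2\rceil$, let $\mathcal F_r$ consist of the functions

$$\gamma_w(u)=r\sum_{j=1}^Jw_j\,\phi(Ju-j+1),\qquad w\in\{-1,1\}^J.$$

Their Hölder norms of order $\nu$ are at most $C_\nu rJ^\nu$, which is bounded when $r=n^{-\nu/(2\nu+1)}$.

Give $w$ the uniform prior. Given the data, let $w'$ be an independent draw from the posterior. Let $j(i)$ be the bin containing $U_i$, and put $\phi_i=\phi(JU_i-j(i)+1)$. The posterior coordinates are independent, with log-odds $\Lambda_j=2r\sum_{i:j(i)=j}\phi_iY_i$. It follows that

$$\mathbb P(w_j\ne w_j'\mid\text{data})\ge\tfrac12e^{-|\Lambda_j|}.\tag{C.1}$$

For $x\in\{r,1\}$, let $\mathcal A_i$ be the event that $U_i$ lies in the middle half of its bin and $|Y_i|<x$. Given $w$, these events are independent. They have a common probability $p\ge cx$ that does not depend on $w$.

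On $\mathcal A_i$, observation $i$ contributes at most $2$ to $|\Lambda_{j(i)}|$. Given $w$ and $(U_i,Y_i)$, the contribution of the other observations has mean absolute value at most $2r(rn/J+\sqrt{n/J})\le4$. By (C.1) and Jensen's inequality,

$$\mathbb P(\mathcal A_i,\ w_{j(i)}\ne w'_{j(i)})\ge e^{-6}p/2.$$

Let $N$ count the indices for which both events occur. Then $\mathbb EN\ge e^{-6}np/2$ and $\mathbb EN^2\le np+(np)^2$. Since $np\ge1$ when $C$ is large, the Paley–Zygmund inequality gives $\mathbb P(N\ge cnx)\ge c$.

The oracle processes for $w$ and $w'$ differ by $\mathbb C[X_iD_i]$, where

$$D_i=\psi_\lambda\{Y_i-\gamma_w(U_i);0\}-\psi_\lambda\{Y_i-\gamma_{w'}(U_i);0\}.$$

Every counted index has $|D_i|\ge2\lambda r$. If $x=r$, it also has $|D_i|\ge1-\lambda$. Choose $x=1$ if $\lambda r\ge(1-\lambda)\sqrt r$, and $x=r$ otherwise.

The $X_i$ are independent of all the $U_i$ and $Y_i$ and of $(w,w')$, so Lemma C.1 applies conditionally. Its requirement $N\ge y$ follows from $nr\ge Cy$. Thus, with probability at least $c$, the two oracle values at $t=1/2$ are at distance at least $c\sqrt\kappa\{\lambda r+(1-\lambda)\sqrt r\}$.

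On this event, $T$ is at least half that distance from one of them. The pairs $(\text{data},w)$ and $(\text{data},w')$ have the same law. The claimed bound therefore holds on average over $w$, and hence for some $w$. □

*Proof of Theorem 3.4(ii).* Put $x=r^{2/3}/2$, keep $\hat b_i=0$, and use the estimator

$$\hat\gamma(u)=\sum_j2Y_j\,\mathbb I\{|Y_j|\le x,\ U_j=u\}.$$

It is symmetric. Almost surely $\vartheta_{i0}=2Y_i\mathbb I\{|Y_i|\le x\}$, so $\mathbb E\hat r_n^2\le4x^3\le r^2$.

The fit reverses the sign of every residual with $0<|Y_i|\le x$. For these indices, the fitted and oracle scores differ by at least $1-\lambda$. Their number is binomial with mean at least $cnx$, so it exceeds $c'nx\ge y$ with probability at least $c$. Lemma C.1, applied conditionally on the $U_i$ and $Y_i$, gives the lower bound $c(1-\lambda)\sqrt{\kappa x}$. □

## Appendix D Proof of Theorem 3.7

*Proof.* Constants here may depend on $M$ and $I_f$. Put $\delta_i=\beta_i-\bar\beta$. For $\psi\in C_c^\infty(\mathbb R)$ and $x\in\mathbb R$, integration by parts gives

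$$\mathbb E\psi'(\varepsilon_1+x)=\mathbb E\{\psi(\varepsilon_1+x)\psi_f(\varepsilon_1)\}.\tag{D.1}$$

Fix $\zeta\in(0,1)$. Choose $k_0$ so that $\psi_\circ=\psi^{(k_0)}$ satisfies $\|\psi_\circ-\psi_f\|_{L_2(f)}\le\zeta$.

**Step 1: Consistency of the score.** For $\theta=(k,k',v)$, write $\psi=\psi^{(k)}$ and $u_i=u_i(\theta)$, and define

$$\mathcal L(\theta)=\frac1n\sum_i\{\psi(u_i)-\psi_f(\varepsilon_i)\}^2,\qquad\mathcal Z(\theta)=\frac1n\sum_i\{\psi'(u_i)-\psi(u_i)\psi_f(\varepsilon_i)\}.$$

Then $\mathcal L=Q_n+n^{-1}\sum_i\psi_f(\varepsilon_i)^2+2\mathcal Z$. Hence, for every admissible $\theta_0$,

$$\mathcal L_n\le\mathcal L(\theta_0)+4\sup_\theta|\mathcal Z(\theta)|.\tag{D.2}$$

Each summand of $\mathcal Z(\theta)$ is centered, by (D.1) and the independence of $\varepsilon_i$ and $(X_i,V_i)$. As a function of $X_i^\top v$, it is bounded and Lipschitz, both with constant $K_i=J_n\{1+|\psi_f(\varepsilon_i)|\}$.

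The contraction principle [13, Theorem 4.12] states that, for independent uniform signs $\sigma_i$ and $1$-Lipschitz maps $\chi_i$ vanishing at zero,

$$\mathbb E\sup_{x\in\mathcal X}\Big|\sum_i\sigma_i\chi_i(x_i)\Big|\le2\,\mathbb E\sup_{x\in\mathcal X}\Big|\sum_i\sigma_ix_i\Big|$$

for any bounded $\mathcal X\subset\mathbb R^n$. For fixed $(k,k')$, symmetrize, subtract the value at $v=0$, and apply this with $x_i=K_iX_i^\top v$. Together with Lemma A.1 for $s_0=1$, this gives

$$\mathbb E\sup_{\|v\|_1\le A_n}|\mathcal Z|\le\frac{CJ_n}{\sqrt n}+\frac{4A_n}n\,\mathbb E\Big\|\sum_i\sigma_iK_iX_i\Big\|_\infty\le CJ_nA_n\sqrt{\frac{\log2d}n}.$$

Summing over the $J_n^2$ pairs $(k,k')$ shows that $\mathbb E\sup_\theta|\mathcal Z(\theta)|\to0$, by the choice of $J_n$.

Dyadic step functions are dense for convergence in probability under any Borel law. We can therefore choose $k_1$ with $\mathbb E\min\{|h^{(k_1)}-\eta|^2(V_1),1\}\le\zeta^2/k_0^2$. Since $J_n\to\infty$, the point $\theta_0=(k_0,k_1,\bar\beta)$ is eventually admissible. At this point $u_i=\varepsilon_i+(\eta-h^{(k_1)})(V_i)+X_i^\top\delta_i$. The bounds on $\psi_\circ$ and $\psi_\circ'$ then give

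$$\{\mathbb E\mathcal L(\theta_0)\}^{1/2}\le3\zeta+k_0\Delta_n/\sqrt n.$$

Since $\zeta$ is arbitrary, (D.2) implies $\mathbb E\mathcal L_n\to0$.

**Step 2: Decomposition of the process.** From now on we use only symmetry and $\mathcal L_n=o_p(1)$. Take the reference value $\beta=\bar\beta$, so that $e_i=\varepsilon_i+X_i^\top\delta_i$. Put

$$D_i=\hat\psi_i-\psi_\circ(e_i),\qquad w_i=\psi_\circ(e_i)-\psi_f(\varepsilon_i).$$

For large $n$,

$$\frac1n\sum_i\mathbb Ew_i^2\le(\zeta+k_0\Delta_n/\sqrt n)^2\le4\zeta^2.\tag{D.3}$$

Because $\mathbb C$ annihilates constant arrays,

$$\widehat G-G^\star=\mathbb C[X_iD_i]+\mathbb C[X_iw_i-\mathbb EX_iw_i]+\mathbb C[\mathbb EX_iw_i-I_f\Sigma\delta_i].$$

**Step 3: The three terms.** The array $X_iD_i$ is symmetric, and

$$\rho(X_iD_i)\le M\Big\{\mathcal L_n^{1/2}+\Big(\frac1n\sum_iw_i^2\Big)^{1/2}\Big\}.$$

By (D.3), this is at most $2M\sqrt\zeta$ with probability at least $1-4\zeta-o(1)$. Apply Theorem 3.1, (2.1) and Chebyshev's inequality. The first term then has $\|\cdot\|_*$-norm at most $C\zeta^{1/4}(\sqrt\kappa+\sqrt{s_0}\Delta_n)$ with probability at least $1-C\sqrt\zeta-o(1)$.

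The summands of the second term are independent and centered. Its norm is at most $2n^{-1/2}$ times the largest norm of a partial sum. By symmetrization, Lemma A.1 and (D.3), its expected norm is at most $16M\zeta\sqrt\kappa$.

For the third term, Taylor's formula gives

$$\mathbb EX_iw_i=\mathbb E\{X_1(\psi_\circ-\psi_f)(\varepsilon_1)\}+\mathbb E\psi_\circ'(\varepsilon_1)\,\Sigma\delta_i+R_i,\qquad\|R_i\|_\infty\le Mk_0\|\delta_i\|_\Sigma^2.$$

The first summand does not depend on $i$, so $\mathbb C$ removes it. By (D.1), $|\mathbb E\psi_\circ'(\varepsilon_1)-I_f|\le\zeta\sqrt{I_f}$. Also $\|\Sigma\delta_i\|_\infty\le M\|\delta_i\|_\Sigma$. The norm of the third term is thus at most

$$M\sqrt{s_0}\,\Delta_n\big(\zeta\sqrt{I_f}+k_0\Delta_n/\sqrt n\big).$$

Letting $n\to\infty$ and then $\zeta\to0$ proves (3.3). □

## Appendix E Proof of Proposition 3.8

*Proof of (i).* Under $\mathrm H_0$, a symmetric array is exchangeable. Hence $(\Gamma,\Gamma^1,\dots,\Gamma^B)$ is exchangeable, and the claim follows. □

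*Proof of (ii).* Let $S_n=I_f\sqrt{nt_0(1-t_0)}\,\|\Sigma\delta\|_{(s_0,2)}$. By (3.4), $S_n^2\ge(2+\epsilon_0)I_fs_0\log d$. Sparsity gives $\|\delta\|_\Sigma^2\le\|\delta\|_2\|\Sigma\delta\|_{(s_0,2)}$. With the eigenvalue bound, this implies $\sqrt\kappa+\sqrt{s_0}\Delta_n=O(S_n)$.

We have $\mathbb C[\beta_i](t_0)=-\sqrt n\,t_0(1-t_0)\delta$. Project $G^\star(t_0)$ on a deterministic $s_0$-sparse unit vector that attains the norm of $\Sigma\delta$. The noise in this projection is $O_p(1)$. Theorem 3.7 therefore gives

$$\Gamma\ge S_n\{1-o_p(1)\}.\tag{E.1}$$

To bound $\Gamma^1$, take $\zeta$ and $\psi_\circ$ as in Appendix D. Write $X_i\hat\psi_i=\xi_i+z_i$ with $\xi_i=X_i\psi_\circ(\varepsilon_i)$. Then $\rho(z)\le M\zeta+o_p(1)$.

Generate the permutation from the ranks of fresh i.i.d. uniform variables. Given the data, the permuted $z_i$ form a symmetric array of these variables. By Theorem 3.1, their contribution to $\Gamma^1$ is at most $C\sqrt{\zeta\log d}$ with probability at least $1-\zeta-o(1)$.

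The permuted $\xi_i$ are i.i.d. and bounded, and each coordinate has variance at most $(\sqrt{I_f}+\zeta)^2$. We may center them. Bernstein's maximal inequality states that the partial sums of independent centered variables, bounded by $K$ and with total variance at most $v$, exceed $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2Kx/3)\}$.

Take a finite grid of mesh $\zeta$ in $[q_0,1-q_0]$, and recall that $d\to\infty$ and $\log d=o(n)$. A union bound over the coordinates shows that both of the following hold with probability tending to one.

- At every grid point, $\|\mathbb C[\xi](t)\|_\infty\le(1+\zeta)(\sqrt{I_f}+\zeta)\sqrt{2t(1-t)\log d}$.
- Between neighboring grid points, $\mathbb C[\xi]$ moves by at most $C\sqrt{\zeta\log d}$ in the maximum norm.

Use $\|\cdot\|_{(s_0,2)}\le\sqrt{s_0}\|\cdot\|_\infty$ and let $\zeta\to0$. This gives $\Gamma^1\le\{1+o_p(1)\}\sqrt{2I_fs_0\log d}$. With (E.1), we obtain $\mathbb P(\Gamma^1\ge\Gamma)\to0$. Since $1/(B+1)<\alpha/2$, Markov's inequality yields $\mathbb P(\widehat P>\alpha)\le2\mathbb P(\Gamma^1\ge\Gamma)/\alpha\to0$. □

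*Proof of (iii).* Choose $s_0$ disjoint blocks of $D=\lfloor d/s_0\rfloor$ coordinates, and draw $j_l$ uniformly from block $l$, independently over $l$. Let $\sigma_i=-1$ for $i\le nt_0$ and $\sigma_i=1$ otherwise. Define $x>0$ by

$$4nt_0(1-t_0)I_fx^2=(2-\epsilon_0)\log d.$$

With $u=\epsilon_0/4$, we have $nI_fx^2/2\le(1-u)\log D$ for large $n$.

For $0\le k\le s_0$, let $\mathbb Q_k$ be the law of the data, averaged over the $j_l$, when

$$Y_i=\sigma_ix\sum_{l\le k}X_{ij_l}+x\sum_{l>k}\xi_{il}+\varepsilon_i.$$

Here the $\xi_{il}$ are unobserved independent uniform signs. The law $\mathbb Q_{s_0}$ is a mixture of the required alternatives. Convolution does not increase Fisher information, so the test has level $\alpha$ under $\mathbb Q_0$. It suffices to show that the total variation distance between $\mathbb Q_k$ and $\mathbb Q_{k-1}$ tends to zero for each $k$.

Condition on $j_1,\dots,j_{k-1}$, and subtract the corresponding terms from $Y_i$ to obtain $Y_i'$. Let $g$ be the density of $x\sum_{l>k}\xi_{il}+\varepsilon_i$, so that $I_g\le I_f$. Put $g_\pm=g(\cdot\mp x)$ and $m=(g_+-g_-)/(g_++g_-)$.

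Under $\mathbb Q_{k-1}$, the $Y_i'$ are i.i.d. with density $(g_++g_-)/2$ and are independent of the $X_i$. The likelihood ratio of $\mathbb Q_k$ to $\mathbb Q_{k-1}$ is the average, over $j$ in block $k$, of

$$L_j=\prod_i\{1+\sigma_iX_{ij}m(Y_i')\}.$$

Given the $Y_i'$, the $L_j$ are i.i.d. with mean one.

For $|m|\le1$,

$$\tfrac12\{(1+m)^{1+u}+(1-m)^{1+u}\}\le1+u(1+u)\big(1-\sqrt{1-m^2}\big).$$

Indeed, both sides are even and agree at zero. By concavity of $z\mapsto z^{1-u}$, the second derivative of the left side is at most $u(1+u)(1-m^2)^{u-1}$. That of the right side is $u(1+u)(1-m^2)^{-3/2}$, which is no smaller.

By (2.1), $\mathbb E\{1-\sqrt{1-m(Y_1')^2}\}=H^2(g_+,g_-)/2\le I_fx^2/2$. Therefore

$$\mathbb EL_j^{1+u}\le\exp\{u(1+u)nI_fx^2/2\}\le D^{u-u^3}.$$

The von Bahr–Esseen inequality [19] states that $\mathbb E|\sum_jS_j|^p\le2\sum_j\mathbb E|S_j|^p$ for independent centered $S_j$ and $1\le p\le2$. Applying it conditionally on the $Y_i'$ gives

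$$\mathbb E\Big|\frac1D\sum_jL_j-1\Big|^{1+u}\le2D^{-u}\big(\mathbb EL_j^{1+u}+1\big)\le4D^{-u^3}\to0.$$

Hence the total variation distance tends to zero, which completes the proof. □
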